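# An Asymptotically Minimax Design of Time Series Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series experiment switches one unit between treatment and control, and its analysis must allow for carryover from earlier periods. With outcomes in $[0,B]$ and one period of carryover, the balanced design of Ni, Bojinov and Zhao has a worst-case variance within a factor of 2 of the optimum over all designs. In this paper we reduce the factor to $1+o(1)$. For every carryover length $m$, we show that the minimax variance of the Horvitz–Thompson estimator over $T$ periods is $(c_m+o(1))B^2/T$, and we construct in polynomial time a design that attains it. For $m=1$ we prove $17/8\le c_1\le 17/7$, improving the earlier constants 2 and 4. The upper bound comes from an explicit design, whose approximation ratio is at most $8/7+o(1)$.

## 1 Introduction

When the users of a marketplace affect one another, the whole market is often treated as a single experimental unit and randomized over time [1, 2, 7]. Such a time series experiment, or switchback, yields one observation per period. The observations that follow a switch are contaminated by the previous treatment. Frequent switching therefore wastes data, while rare switching confounds the treatment with changes over time.

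Bojinov, Simchi-Levi and Zhao [2] posed this trade-off as a minimax problem and solved it among designs that toss independent coins at fixed times. With one period of carryover, their worst-case variance is asymptotically $16B^2/T$. Ni, Bojinov and Zhao [11] allowed arbitrary designs. For outcomes in $[0,B]$, they showed that a balanced design achieves the constant 4 and gave a lower bound with constant 2.

More recently, Hu [6] studied designs with independent, identically distributed run durations and outcomes in $[-B,B]$. By bounding the variance with the peak of a spectral density, Hu obtained a reduction of at least 32% relative to independently randomized blocks. Minimax rates over both designs and estimators have been studied under network interference [8, 9]. To our knowledge, none of these works gives a design that attains the minimax constant under carryover.

We give such a design for every carryover length (Theorem 3). It repeats a short template and couples the repetitions so that their imbalances nearly cancel. We also give an explicit template with constant $17/7$ (Theorem 4), which in the setting of [6] is a reduction of more than 39%. Finally, we prove a lower bound with constant $17/8$ that assumes neither stationarity nor symmetry of the design (Theorem 5).

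## 2 Setups and notations

### 2.1 The assignment path and the potential outcomes

Fix an integer $m\ge1$. The experiment has $T=n+m$ periods, numbered $1-m,\dots,n$. Period $t$ receives treatment if $W_t=1$ and control if $W_t=0$. Under an assignment path $\boldsymbol w$, the outcome of period $t$ is a fixed number $Y_t(\boldsymbol w)$. The experimenter observes $Y_t=Y_t(\boldsymbol W)$, and $\boldsymbol W$ is the only source of randomness.

### 2.2 Temporal interference

For $t\in[n]$, we call the periods $t-m,\dots,t$ *window* $t$.

**Assumption 1** (Limited carryover effects). *For each $t\in[n]$, the outcome $Y_t(\boldsymbol w)$ is a function of $\boldsymbol w_{t-m:t}$.*

The setting of [11] is $m=1$.

### 2.3 The causal effect

Write $\mathbf 1$ and $\mathbf 0$ for the two constant paths. The estimand is the average total treatment effect
$$\tau=\frac1n\sum_{t=1}^n\big[Y_t(\mathbf 1)-Y_t(\mathbf 0)\big].$$

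## 3 Problem formulation

A *design* $\eta$ is any distribution of $\boldsymbol W$ for which all the propensities $p_t=\Pr(\boldsymbol W_{t-m:t}=\mathbf 1)$ and $q_t=\Pr(\boldsymbol W_{t-m:t}=\mathbf 0)$ are positive. Put
$$A_t=\frac{\mathbb 1\{\boldsymbol W_{t-m:t}=\mathbf 1\}}{2p_t},\qquad C_t=\frac{\mathbb 1\{\boldsymbol W_{t-m:t}=\mathbf 0\}}{2q_t},\qquad Z_t=A_t-C_t,\qquad S_t=A_t+C_t .$$
Then $\mathbb EZ_t=0$ and $\mathbb ES_t=1$, and
$$s_t:=\mathbb EZ_t^2=\mathbb ES_t^2=\tfrac14(1/p_t+1/q_t)\ge1 .$$
The Horvitz–Thompson estimator [5] is $\widehat\tau=\frac2n\sum_tY_tZ_t$. It is unbiased for $\tau$.

**Assumption 2** (Bounded potential outcomes). *All potential outcomes lie in $[0,B]$.*

Let $\overline{\mathrm{Var}}_\eta$ be the largest variance of $\widehat\tau$ over the outcomes that satisfy both assumptions. The minimax problem of [11] is
$$\overline{\mathrm{Var}}{}^{\,*}=\inf_\eta\overline{\mathrm{Var}}_\eta .$$
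None of our designs depends on $B$. Constants in $O(\cdot)$ depend only on $m$.

## 4 The design of time series experiments

### 4.1 A stratified design

For $x=(x_t(1),x_t(0))_{t\in[n]}$, define
$$F_x=\sum_{t=1}^n\Big[x_t(1)\big(A_t-\tfrac12\big)-x_t(0)\big(C_t-\tfrac12\big)\Big],\qquad \Phi(\eta)=\max_{x\in[-1,1]^{2n}}\mathbb E_\eta F_x^2 .$$
We call $D=\sum_tZ_t$ the *imbalance* of a path. If $Y_t(\mathbf 1)=\frac B2(1+x_t(1))$ and $Y_t(\mathbf 0)=\frac B2(1+x_t(0))$, then
$$\widehat\tau-\tau=\frac Bn\,(D+F_x).\tag{1}$$
Our aim is to make $D$ negligible while keeping $\Phi$ close to its minimum.

A *template* $\nu$ is a design with $L$ windows, and hence with $L+m$ periods. Let $K=\lceil T/(L+2m)\rceil$. The *stratified design* $\eta(\nu)$ has three steps.

1. Sort the paths of $\nu$ by their imbalance. In this order, give each path a subinterval of $[0,1)$ whose length is its probability. Let $\omega(u)$ be the path whose interval contains $u$.
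2. For $j\in[K]$, independently draw $U_j$ uniformly from $[\frac{j-1}K,\frac jK)$. Draw a uniform permutation $\pi$ of $[K]$, and assign the path $\omega_k=\omega(U_{\pi(k)})$ to block $k$.
3. Follow each block with a buffer of $m$ periods, all assigned by one independent fair coin. Keep the first $T$ periods.

Each block has distribution exactly $\nu$, and the blocks together use each stratum of imbalance once. Step 2 is one-dimensional Latin hypercube sampling [10]. It plays the role that complete randomization plays in [11].

**Theorem 1.** *Let $K\ge2$, and let $s_1,s_L$ be computed under $\nu$. Then*
$$\frac nB\sqrt{\overline{\mathrm{Var}}_{\eta(\nu)}}\le K\sqrt{\frac{\Phi(\nu)}{K-1}}+\Phi(\nu)+10m\sqrt{K(s_1+s_L)} .$$

The proof is in Appendix A.1. The three terms come from the variation of the outcomes, the remaining imbalance, and the buffers.

### 4.2 Performance analysis

Theorem 1 suggests scoring a template by
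$$J(\nu)=\Phi(\nu)+\sqrt L\,(s_1+s_L).$$
Let $J_L$ be the infimum of $J$ over templates with $L$ windows. The same quantity limits every design on the full horizon.

**Theorem 2.** *For every design $\eta$ and every $L\le n$,*
$$\frac{n^2}{B^2}\,\overline{\mathrm{Var}}_\eta\ \ge\ \Phi(\eta)\ \ge\ \frac{n-L+1}{L+2\sqrt L}\,J_L .$$

The proof, in Appendix A.2, averages over the positions of a short interval, as in the shifting technique of [4]. The two bounds agree to first order, which gives our main result.

**Theorem 3.** *Fix $m\ge1$, and let $n$ be sufficiently large in terms of $m$.*

*(i) There is a constant $c_m$ such that*
$$\overline{\mathrm{Var}}{}^{\,*}=\big(c_m+O(n^{-1/6})\big)\frac{B^2}n .$$

*(ii) For $2\le L\le\sqrt n$, one can compute in time $\exp(O(L\log L))$ a template $\nu_L$ such that $J(\nu_L)/L=c_m+O(L^{-1/2})$ and*
$$\frac{\overline{\mathrm{Var}}_{\eta(\nu_L)}}{\overline{\mathrm{Var}}{}^{\,*}}\le1+O\Big(\frac1{\sqrt L}+\frac L{\sqrt n}\Big).$$
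*In particular, $L=\lfloor\log n/\log\log n\rfloor$ gives a design that is constructed in time polynomial in $T$ and has approximation ratio $1+o(1)$.*

Appendix A.3 contains the proof. The template does not depend on the horizon. For a fixed $\varepsilon>0$, a single template with $L$ of order $\varepsilon^{-2}$ therefore gives the ratio $1+\varepsilon$ in all sufficiently long experiments.

### 4.3 An explicit design

Theorem 3 requires a numerical search, so we also give a template that can be written down. For $m=1$, let treatment and control alternate in runs whose lengths $\ell$ are independent, with
$$\Pr(\ell=2)=0.65,\quad\Pr(\ell=3)=0.05,\quad\Pr(\ell=4)=0.11,\quad\Pr(\ell=5+2j)=0.19\cdot\tfrac7{11}\big(\tfrac4{11}\big)^j\quad(j\ge0).\tag{2}$$
Start the process in its stationary distribution. For general $m$, repeat each assignment $m$ times. Denote the resulting template with $L$ windows by $\nu_L^\circ$, and let $\eta^\circ=\eta(\nu_L^\circ)$ with $L=\lceil n^{1/3}\rceil$.

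**Theorem 4.** *For every $L$, we have $\Phi(\nu^\circ_L)\le\frac{17}7m^2\lceil L/m\rceil$. Consequently,*
$$\overline{\mathrm{Var}}_{\eta^\circ}\le\Big(\frac{17m}7+O(n^{-1/6})\Big)\frac{B^2}n .$$

The template is a discrete random-duration switchback in the sense of Hu [6], and the proof in Appendix A.4 starts from the two-spectrum decomposition used there. The additional observation is that bounded outcomes cannot put all their energy at an intermediate frequency. The spectrum may therefore exceed $17/7$ at such frequencies.

The next result shows that little room is left when $m=1$.

**Theorem 5.** *Let $m=1$ and $n\ge5$. Every design satisfies $\Phi(\eta)\ge\frac{17}8(n-4)$. Hence*
$$\overline{\mathrm{Var}}{}^{\,*}\ge\frac{17(T-5)}{8(T-1)^2}B^2 .$$

This exceeds the bound $2B^2/(T-3)$ of [11, Theorem 3] once $T\ge102$. The argument in [11] groups periods into pairs. Our proof, in Appendix A.5, lets the adversary choose locally between pairs and triples according to the design.

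We now compare with the balanced design $\eta^\dagger$. For odd $T$, its worst-case variance is $4(T-2)B^2/((T-1)(T-3))$ [11, Theorem 2].

**Proposition 6.** *For every $m$, we have $m+1\le c_m\le17m/7$. For $m=1$,*
$$\frac{17}8\le c_1\le\frac{17}7,\qquad \limsup_{T\to\infty}\frac{\overline{\mathrm{Var}}_{\eta^\circ}}{\overline{\mathrm{Var}}{}^{\,*}}\le\frac87,\qquad \limsup_{T\to\infty}\frac{\overline{\mathrm{Var}}_{\eta^\circ}}{\overline{\mathrm{Var}}_{\eta^\dagger}}\le\frac{17}{28}.$$

Appendix A.6 gives the proof, and Table 1 collects the constants.

Table 1: Asymptotic performance for $m=1$ and outcomes in $[0,B]$

| Design | $T\,\overline{\mathrm{Var}}/B^2$ | Ratio to the optimum |
|---|---|---|
| Optimal Bernoulli [2] | $16$ | between $112/17$ and $128/17$ |
| Balanced [11] | $4$ | between $28/17$ and $32/17$ |
| Stratified, template (2) | at most $17/7$ | at most $8/7$ |
| Stratified, computed template | $c_1$ | $1$ |

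The results also cover outcomes in $[-B,B]$, where the worst-case variance is exactly $4B^2\Phi(\eta)/n^2$. Theorem 3 then holds with minimax constant $4c_m$, because our lower bounds are bounds on $\Phi$. In this case $\nu_n^\circ$ can be used without stratification. For $m=1$, its ratio is at most $\frac87\cdot\frac n{n-4}$ at every $n\ge5$. For general $m$, its constant is at most $68m/7$, against $16m$ for independently randomized blocks. This is the reduction of more than 39% mentioned in the introduction.

## 5 Concluding remarks

Stratified repetition of a short template is asymptotically minimax among all designs, for every fixed carryover length. The constant $c_m$ can be computed to any accuracy, but we have not found a closed form for it. Our approximation ratios for outcomes in $[0,B]$ are asymptotic, and their error terms decay slowly. If $m=1$ and $B$ is known, one can instead use $\nu^\circ_n$ and subtract $B/2$ from each observation, which gives a variance of at most $17B^2/(7n)$ at every horizon. Optimality here refers to the Horvitz–Thompson estimator, and we leave inference under the stratified design open.

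## A Proof of main results

We write $\|\cdot\|$ for the $L^2$ norm and set $X_t=2W_t-1$.

### A.1 Proof of Theorem 1

The first lemma is a version of Owen's bound for Latin hypercube samples [12], with a different function in each block.

**Lemma 7.** *If $f_1,\dots,f_K$ have mean zero under $\nu$, then*
$$\mathbb E\Big(\sum_kf_k(\omega_k)\Big)^2\le\frac K{K-1}\sum_k\mathbb E_\nu f_k^2 .$$

*Proof.* Let $\bar f_k(j)=\mathbb Ef_k(\omega(U_j))$, and give $[K]$ the uniform distribution. Since $\sum_j\bar f_k(j)=0$, for $k\ne l$ we have
$$\mathbb Ef_k(\omega_k)f_l(\omega_l)=\frac1{K(K-1)}\sum_{i\ne j}\bar f_k(i)\bar f_l(j)=-\frac{\langle\bar f_k,\bar f_l\rangle}{K-1}.$$
The cross terms therefore sum to $\big(\sum_k\|\bar f_k\|^2-\|\sum_k\bar f_k\|^2\big)/(K-1)$. By Jensen's inequality, this is at most $\sum_k\mathbb E_\nu f_k^2/(K-1)$. □

*Proof of Theorem 1.* Extend the experiment to all $K(L+2m)$ periods and give the added windows zero outcomes. This leaves unchanged the sum
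$$\frac nB(\widehat\tau-\tau)=\sum_t\Big[y_t(1)\big(A_t-\tfrac12\big)-y_t(0)\big(C_t-\tfrac12\big)\Big],\qquad y=2Y/B\in[0,2].$$
Each window either lies inside a block, or meets exactly one block and one buffer.

*Windows inside blocks.* These have the propensities of $\nu$. As in (1), they contribute $\sum_kF_{x^k}(\omega_k)+\sum_kD(\omega_k)$, where $F$ and $D$ refer to the template and $x^k\in[-1,1]^{2L}$. By Lemma 7, the first sum has norm at most $K\sqrt{\Phi(\nu)/(K-1)}$.

The second sum equals $\sum_jD(\omega(U_j))$. It has mean zero and independent terms. Let $r_j$ be the length of the range of the $j$th term. Since $D\circ\omega$ is nondecreasing,
$$\sum_jr_j\le\sum_{t=1}^L\Big(\frac1{2p_t}+\frac1{2q_t}\Big)=2\sum_{t=1}^Ls_t\le2\Phi(\nu).$$
The last inequality follows by taking $x_t(1)=x_t(0)$ to be independent random signs. The variance of the second sum is thus at most $\sum_jr_j^2/4\le\Phi(\nu)^2$.

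*Windows meeting a buffer.* Let $\sigma\in\{\pm1\}$ be the coin of the buffer. Define $A_t',C_t'$ like $A_t,C_t$, using only the part of the window that lies in the block. Then $A_t=(1+\sigma)A'_t$ and $C_t=(1-\sigma)C'_t$, so the window contributes
$$\Big[y_t(1)\big(A'_t-\tfrac12\big)-y_t(0)\big(C'_t-\tfrac12\big)\Big]+\sigma\Big[y_t(1)A_t'+y_t(0)C_t'\Big].$$
The part in the block is contained in that block's first or last window. Hence $\|A_t'+C_t'\|^2\le e:=s_1+s_L$, and each bracket has norm at most $2\sqrt e$.

Each block and each buffer meets at most $2m$ such windows. Grouping the first brackets by block and applying Lemma 7 bounds the norm of their sum by $4m\sqrt{2Ke}$. The second terms, grouped by buffer, are orthogonal, so their sum has norm at most $4m\sqrt{Ke}$. Since $4(\sqrt2+1)<10$, the triangle inequality completes the proof. □

### A.2 Proof of Theorem 2

For an interval $I$ of windows, let $\eta_I$ be the distribution of the assignments in those windows. It is a design with the same propensities as $\eta$ on $I$.

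**Lemma 8.** *Let $I_1,\dots,I_r$ be intervals of $[n]$, possibly repeated, such that each window belongs to at most $k$ of them. Then $\sum_j\Phi(\eta_{I_j})\le k\,\Phi(\eta)$. In particular, $\sum_ts_t\le\Phi(\eta)$.*

*Proof.* Suppose first that the intervals are disjoint. Choose a maximizing $x$ on each interval, multiply these vectors by independent random signs, and set all other coordinates to zero. Averaging $\mathbb EF_x^2$ over the signs gives $\sum_j\Phi(\eta_{I_j})$, so this sum is at most $\Phi(\eta)$. In general, greedy coloring in order of left endpoints splits the intervals into $k$ families of disjoint intervals. The last claim uses singletons and $x_t(1)=x_t(0)=1$. □

*Proof of Theorem 2.* The average of $\mathbb E(D+F_x)^2$ and $\mathbb E(D+F_{-x})^2$ is at least $\mathbb EF_x^2$. Together with (1), this gives the first inequality.

For the second, let $I_j=\{j,\dots,j+L-1\}$ for $1\le j\le n-L+1$. By Lemma 8,
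$$(n-L+1)J_L\le\sum_j\Big[\Phi(\eta_{I_j})+\sqrt L\,(s_j+s_{j+L-1})\Big]\le(L+2\sqrt L)\,\Phi(\eta).\qquad\square$$

### A.3 Proof of Theorem 3

Every template has $\Phi(\nu)\ge\sum_ts_t\ge L$. Under independent fair coins, $s_t=2^m$ and summands of $F_x$ more than $m$ apart are independent, so $\Phi\le(2m+1)2^mL$. Thus $L\le J_L<ML$ for an explicit constant $M$ depending only on $m$.

**Lemma 9.** *A template $\nu_L$ with $J(\nu_L)\le(1+1/L)^3J_L$ can be computed in time $\exp(O(L\log L))$.*

*Proof.* If $J(\nu)\le ML$, then all the propensities of $\nu$ are at least $1/(4ML)$. Rounding them down to powers of $1+1/L$ gives one of $(O(L\log L))^{2L}$ vectors $(\tilde p,\tilde q)$.

For each such vector, define $\tilde F_x$ and $\tilde s_t$ by using $(\tilde p,\tilde q)$ in place of the true propensities. Minimize
$$\tilde J(\nu)=\max_{x\in\{\pm1\}^{2L}}\mathbb E_\nu\tilde F_x^2+\sqrt L\,(\tilde s_1+\tilde s_L)$$
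over the distributions $\nu$ for which all the ratios $p_t/\tilde p_t$ and $q_t/\tilde q_t$ lie in $[1,1+1/L]$. The second term is constant, so this is a linear program of size $2^{O(L)}$. By convexity, the maximum over the vertices equals the maximum over the cube.

For a feasible $\nu$, we have $\tilde F_x=F_{x'}+b$. Here $x'$ is obtained by multiplying each coordinate of $x$ by the corresponding ratio, and $b$ is a constant with $|b|\le1$. The image of the cube under $x\mapsto x'$ contains the cube and lies in its dilation by $1+1/L$. Therefore
$$\Phi(\nu)\le\max_x\mathbb E_\nu\tilde F_x^2\le(1+1/L)^2\Phi(\nu)+1\le(1+1/L)^3\Phi(\nu).$$
Also $s_t\le\tilde s_t\le(1+1/L)s_t$. Hence $J\le\tilde J\le(1+1/L)^3J$ on each feasible set, and the best solution over all the programs has the required property. □

*Proof of Theorem 3.* Let $L\le\sqrt n$ and $\delta=L^{-1/2}+Ln^{-1/2}$. Let $\nu$ be any template with $J(\nu)=O(L)$. By the Cauchy–Schwarz inequality,
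$$\Big(\sqrt{\Phi(\nu)}+10m\sqrt{s_1+s_L}\Big)^2\le J(\nu)\Big(1+\frac{100m^2}{\sqrt L}\Big).$$
Theorem 1 then gives
$$\frac nB\sqrt{\overline{\mathrm{Var}}_{\eta(\nu)}}\le\sqrt{KJ(\nu)}\left[\sqrt{\frac K{K-1}\Big(1+\frac{100m^2}{\sqrt L}\Big)}+\sqrt{\frac{J(\nu)}K}\right].$$
Since $n/(L+2m)\le K\le(n+m)/L+1$, it follows that
$$\overline{\mathrm{Var}}_{\eta(\nu)}\le(1+O(\delta))\,\frac{J(\nu)}L\cdot\frac{B^2}n .\tag{3}$$

Write $v_n=n\overline{\mathrm{Var}}{}^{\,*}/B^2$. Theorem 2 gives $J_L/L\le(1+O(\delta))v_n$. Together with (3) and Lemma 9, this proves the ratio in (ii). It also shows that
$$|v_n-J_L/L|=O(L^{-1/2}+Ln^{-1/2}).$$
Letting $n\to\infty$ with $L$ fixed gives $\limsup v_n-\liminf v_n=O(L^{-1/2})$ for every $L$. So $v_n$ converges to a limit $c_m$, and $|c_m-J_L/L|=O(L^{-1/2})$. This completes (ii). Taking $L=\lceil n^{1/3}\rceil$ gives (i). □

### A.4 Proof of Theorem 4

Let $m=1$ at first. The mean of (2) is $\bar\ell=107/35$, so $p_t=q_t=\alpha/2$ with $\alpha=1-1/\bar\ell=72/107$.

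The assignment process is a function of a finite, irreducible, aperiodic Markov chain. Its state records the arm and the age of the current run, with ages of at least 5 recorded only by parity. Hence $Z_t$ and $S_t$ have summable covariances and continuous spectral densities. We use the normalization $f_Z(\theta)=\sum_k\mathrm{Cov}(Z_0,Z_k)e^{ik\theta}$, and likewise for $f_S$.

**Lemma 10.** *With $c=\cos\theta$,*
$$f_Z(\theta)\le\frac{17}7\Big(1+\frac{c(1-c)}2\Big),\qquad f_S(\theta)\le\frac{17}7\Big(1-\frac{1+c}4\Big).$$

*Proof.* The generating function of (2) is $P=N/R$, where
$$N(z)=715z^2+55z^3-139z^4+113z^5-44z^6,\qquad R(z)=1100-400z^2 .$$
Let $d_t=(X_t-X_{t-1})/2$, so that $|d_t|$ indicates a switch. Conditioning on a switch at time 0 gives, for $|z|<1$,
$$\sum_{k\ge0}\mathbb E[d_0d_k]z^k=\frac1{\bar\ell\,(1+P(z))},\qquad\sum_{k\ge0}\mathrm{Cov}(|d_0|,|d_k|)z^k=\frac1{\bar\ell\,(1-P(z))}-\frac1{\bar\ell^{\,2}(1-z)}.$$
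Take $z=e^{i\theta}\ne1$. Then $P(z)\neq\pm1$, because the lengths 2 and 3 both have positive probability. Taking real parts shows that the spectral densities of $d_t$ and $|d_t|$ are $(1-|P|^2)/(\bar\ell\,|1\pm P|^2)$, respectively.

Now $\alpha(Z_t-Z_{t-1})=d_t+d_{t-1}$ and $\alpha S_t=1-|d_t|$. With $\kappa=1/(\bar\ell\alpha^2)=3745/5184$, we obtain
$$f_Z=\kappa\,\frac{1+c}{1-c}\cdot\frac{1-|P|^2}{|1+P|^2},\qquad f_S=\kappa\,\frac{1-|P|^2}{|1-P|^2}.$$
Expansion gives $|R|^2-|N|^2=8(1-c)G$, $|R+N|^2=8G_+$ and $|R-N|^2=8(1-c)G_-$, where
$$\begin{aligned}
G&=198817+254848c+15455c^2-62920c^3,\\
G_+&=59933+82369c+273243c^2-527825c^3+247280c^4+497200c^5-387200c^6,\\
G_-&=667433+473002c-201455c^2+483120c^3+110000c^4-387200c^5 .
\end{aligned}$$
Thus $f_Z=\kappa(1+c)G/G_+$ and $f_S=\kappa G/G_-$, also at $\theta=0$ by continuity. We have $G\ge0$ because $|P|\le1$, and $14\kappa/17<0.595$. It therefore suffices to prove that
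$$\Pi_+=\frac{(2-c)G_+-0.595\,G}{50}\qquad\text{and}\qquad\Pi_-=\frac{(3-c)G_--1.19\,G}{10^4}$$
are nonnegative on $[-1,1]$.

*The polynomial $\Pi_+$.* With exact decimal coefficients,
$$\Pi_+=31.3977-936.5912c+9098.4255c^2-25829.112c^3+20447.7c^4+14942.4c^5-25432c^6+7744c^7 .$$
For $-1\le c\le0$, the terms of degree at most 4 are nonnegative and sum to at least $55000c^4$. The other terms sum to at least $-49000c^4$. For $0\le c\le1$, we use the exact identity
$$\begin{aligned}
\Pi_+={}&(c^2-0.64c+0.04)^2\,(16495-8716c-15520c^2+7744c^3)+790\,(c^2-0.795c+0.055)^2\\
&+(2.61595-9.0161c+14.84655c^2)+0.9272c^3+1.3048c^4+1.3376c^5+0.32c^6 .
\end{aligned}$$
The cubic factor decreases on $[0,1]$ and equals 3 at $c=1$. The quadratic on the second line has negative discriminant. Hence $\Pi_+\ge0$.

*The polynomial $\Pi_-$.* Substitute $y=1+c\in[0,2]$ and round the coefficients down. This gives
$$\Pi_-\ge0.163-25.2y+y^2h(y),\qquad h(y)=1133-1813y+1201y^2-360y^3+38y^4 .$$
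The function $h(2-r)=39+113r-47r^2+56r^3+38r^4$ increases for $r\ge0$, so $h$ decreases on $[0,2]$. For $y\le0.08$ we have $h(y)\ge987$, and $0.163-25.2y+987y^2$ has negative discriminant. For $y\ge0.08$, the values $h(1/2)>484$, $h(1)=199$ and $h(2)=39$ show that $yh(y)>38$. Hence $\Pi_-\ge0$. □

*Proof of Theorem 4.* Let $m=1$. By convexity we may take $x\in\{\pm1\}^{2L}$. Put $a_t=(x_t(1)+x_t(0))/2$ and $b_t=(x_t(1)-x_t(0))/2$, and extend both by zero to $\mathbb Z$. For each $t\in[L]$, one of $a_t,b_t$ is $\pm1$ and the other is zero. We have
$$F_x=\sum_ta_tZ_t+\sum_tb_t(S_t-1).$$
The two sums are uncorrelated, because the design is invariant under exchanging the arms. Lemma 10 and Parseval's identity give
$$\frac7{17}\,\mathbb EF_x^2\le L-\frac14\sum_{t\in\mathbb Z}(a_t-a_{t-1})(a_t-a_{t+1})-\frac18\sum_{t\in\mathbb Z}(b_t+b_{t+1})^2 .\tag{4}$$
Here we used that the two quadratic forms have symbols $-2c(1-c)$ and $2(1+c)$.

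A summand of the first sum is nonnegative when $a_t=\pm1$. (For sign sequences, this is the triangle inequality of the cut polytope [3].) It is negative only if $a_t=0$ and $a_{t-1}a_{t+1}=-1$, and it then equals $-1$. In that case $|b_t|=1$ and $b_{t\pm1}=0$, so the terms with indices $t-1$ and $t$ contribute 2 to the second sum. Two such indices $t$ are never adjacent, so no term is used twice. The right side of (4) is therefore at most $L$, and $\Phi(\nu_L^\circ)\le17L/7$.

For general $m$, the windows $(j-1)m<t\le jm$ all have the variables $A_j,C_j$ of the unstretched process. Summing $x$ over each such group and dividing by $m$ gives a point of the cube with $\lceil L/m\rceil$ windows. Thus $\Phi(\nu_L^\circ)\le\frac{17}7m^2\lceil L/m\rceil$. The same averaging, with integrals, applies in the continuous-time model of [6].

Finally, $s_t=107/72$, so $J(\nu_L^\circ)\le\frac{17m}7L+O(\sqrt L)$. The variance bound follows from (3). □

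### A.5 Proof of Theorem 5

Let $m=1$ and $\xi_t=\mathbb 1\{X_{t-1}\ne X_t\}$. Since $Z_t=S_tX_t=S_tX_{t-1}$,
$$Z_tZ_{t+1}=S_tS_{t+1},\qquad Z_{t-1}Z_{t+1}=(1-2\xi_t)S_{t-1}S_{t+1}.$$
Define
$$V_t=\mathbb E(S_t+S_{t+1})^2,\quad H_t=\mathbb E[S_t(S_{t-1}+S_{t+1})],\quad g_t=\mathbb E[Z_{t-1}Z_{t+1}],\quad\Gamma_t=\max\{0,\ g_t,\ -g_t-H_t\}.$$

**Lemma 11.** $\displaystyle 4\Phi(\eta)\ge\sum_{t=2}^{n-1}(V_{t-1}+V_t+2\Gamma_t)$.

*Proof.* Taking $x(1)=x(0)$ makes $F_x$ a signed sum of the $Z$'s. For each $t$, consider two choices of intervals.

The first choice is $\{t-1,t\}$ and $\{t,t+1\}$. Their values of $\Phi$ sum to at least $V_{t-1}+V_t$.

The second choice is $\{t-1,t,t+1\}$ and $\{t\}$. Using the signs $(+,+,+)$ on the triple, their values sum to at least $V_{t-1}+V_t+2g_t$. Using the average over the signs $(+,\pm,-)$, they sum to at least $V_{t-1}+V_t-2H_t-2g_t$.

Both choices cover $t-1,t,t+1$ with multiplicities $1,2,1$. Take the better choice at each $t$ and apply Lemma 8 with $k=4$. □

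We divide each $V_t$ between its two windows by means of
$$\psi(a,b)=\tfrac13\big(a^2+5ab+2(b-a)_+^2\big),\qquad a,b\ge0 .$$
This function is nonnegative and satisfies $\psi(a,b)+\psi(b,a)=(a+b)^2$.

**Lemma 12.** *For $2\le t\le n-1$,*
$$\mathcal E_t:=\mathbb E\big[\psi(S_t,S_{t-1})+\psi(S_t,S_{t+1})\big]+\Gamma_t\ge\frac{17}4 .$$

*Proof.* Drop the index $t$ and write $S_\pm=S_{t\pm1}$. Let $u\le v$ be the two weights $1/(2p_t)$ and $1/(2q_t)$. Put $\delta=(v-u)/2$ and $\lambda=\mathbb E\xi$. Then
$$s=\frac{u+v}2,\qquad1-\lambda=\frac1{2u}+\frac1{2v}=\frac s{s^2-\delta^2}\ge\frac1s .\tag{5}$$
With $\Delta=\mathbb E\big[(1-\xi)\big((S_--S)_+^2+(S_+-S)_+^2\big)\big]$, we have
$$\mathcal E=\tfrac23s+\tfrac53H+\tfrac23\Delta+\tfrac23\mathbb E[\xi(S_-^2+S_+^2)]+\Gamma .\tag{6}$$

*Step 1: three bounds on $\mathcal E$.* Let $\beta=10/9$. For $w>0$ and $y,z\ge0$,
$$(y-\beta w)(z-\beta w)\ge-\tfrac52\big[(y-w)_+^2+(z-w)_+^2\big],\qquad y^2\le\tfrac{16}{15}wy+\tfrac{16}3(y-w)_+^2 .$$
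To check these, take $w=1$. By symmetry, the first needs proof only for $y<\beta<z$, where it follows from $\frac52(z-1)^2-\beta(z-\beta)=\frac52(z-\frac{11}9)^2$. The second is clear for $y\le1$. For $y>1$ it says $\frac{13}3y^2-\frac{48}5y+\frac{16}3\ge0$, and this quadratic has negative discriminant.

Apply these inequalities on $\{\xi=0\}$ with $w=S$, using $2S_-S_+\le S_-^2+S_+^2$ for the upper bound. This gives
$$\beta H-\beta^2s-\tfrac52\Delta\ \le\ \mathbb E[(1-\xi)S_-S_+]\ \le\ \tfrac8{15}H+\tfrac83\Delta .$$
Recall that $g=\mathbb E[(1-\xi)S_-S_+]-\mathbb E[\xi S_-S_+]$. Insert into (6), in turn, the bounds $\Gamma\ge\frac4{15}g$, $\Gamma\ge0$ and $\Gamma\ge-\frac14(g+H)$. We obtain
$$\mathcal E\ge ks+hH+\mathbb E\Big[\xi\Big(\tfrac23(S_-^2+S_+^2)+\rho S_-S_+\Big)\Big]\tag{7}$$
for each of the following rows. In row (c), the coefficient $77/60$ of $H\ge0$ has been lowered to $32/25$.

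| Row | $k$ | $h$ | $\rho$ |
|---|---|---|---|
| (a) | $82/243$ | $53/27$ | $-4/15$ |
| (b) | $2/3$ | $5/3$ | $0$ |
| (c) | $2/3$ | $32/25$ | $1/4$ |

*Step 2: removing the neighboring windows.* Choose $0\le\mu_u\le hu$ and $0\le\mu_v\le hv$. Let $\mu(\cdot)$ assign these two numbers to the corresponding arms. Since $\mathbb EA_{t\pm1}=\mathbb EC_{t\pm1}=1/2$,
$$\mathbb E[\mu(X_{t-1})S_-+\mu(X_t)S_+]=\mu_u+\mu_v .$$
On $\{\xi=0\}$ we have $\mu(X_{t-1})=\mu(X_t)\le hS$. Therefore
$$hH\ge\mu_u+\mu_v-\mathbb E\big[\xi\big(\mu(X_{t-1})S_-+\mu(X_t)S_+\big)\big].$$
On $\{\xi=1\}$, the two multipliers are $\mu_u$ and $\mu_v$ in some order. Substitute into (7), and minimize the integrand over $(S_-,S_+)\in\mathbb R^2$. This yields
$$\mathcal E\ge ks+\mu_u+\mu_v-\lambda Q,\qquad Q=\frac{(\mu_u+\mu_v)^2}{4(\frac43+\rho)}+\frac{(\mu_u-\mu_v)^2}{4(\frac43-\rho)} .\tag{8}$$
By (5), $\lambda s^2=s(s-1)-(1-\lambda)\delta^2$. So for $\mu_u=hu$ and $\mu_v=hv$, inequality (8) becomes
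$$\mathcal E\ge f(s)-h^2\delta^2\Big[\frac\lambda{\frac43-\rho}-\frac{1-\lambda}{\frac43+\rho}\Big],\qquad f(s)=(k+2h)s-\frac{h^2s(s-1)}{\frac43+\rho}.\tag{9}$$
In each row, $f$ is concave.

*Step 3: the case $s\le7/4$.* Here $\lambda<1/2$ by (5), so the bracket in (9) is negative in rows (a) and (b). Row (a) has $f(1)>4.26$ and $f(7/6)>4.27$. Row (b) has $f(7/6)>4.26$ and $f(7/4)>4.26$. By concavity, $\mathcal E>17/4$.

*Step 4: the case $s>7/4$ and $v\le35/16$.* Use row (c). Since $1-\lambda\ge1/s\ge1-s/4$, the bracket in (9) satisfies
$$\frac{12}{13}-\frac{384}{247}(1-\lambda)\le\frac{96}{247}\Big(s-\frac{13}8\Big).$$
Also $\delta\le\frac{35}{16}-s$, and $(s-\frac{13}8)(\frac{35}{16}-s)^2\le\frac{27}{1024}$ on this range. The term subtracted in (9) is thus less than $0.017$. Since $f(7/4)>4.28$ and $f(35/16)>4.37$, we again have $\mathcal E>17/4$.

*Step 5: the case $v>35/16$.* Use row (c) in (8), with $\mu_v=14/5$ and $\mu_u=\min\{32u/25,\ 14/5\}$. By (5),
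$$\mathcal E\ge\mu_u+\frac{14}5-Q+\Big(\frac u3+\frac Q{2u}\Big)+\Big(\frac v3+\frac Q{2v}\Big),\qquad Q=\frac3{19}\Big(\mu_u+\frac{14}5\Big)^2+\frac3{13}\Big(\mu_u-\frac{14}5\Big)^2 .$$
For every $w>0$ we have $w/3+Q/(2w)\ge\sqrt{2Q/3}$.

If $u\ge35/16$, then $Q=2352/475$, and $\mathcal E\ge\frac{28}5-Q+2\sqrt{2Q/3}>4.28$.

Suppose that $u<35/16$. For $0\le\mu_u\le14/5$ we have $8/3\le Q\le6$, which implies $\sqrt{2Q/3}\ge(4+Q)/5$. Applying this to the term in $v$ gives
$$\mathcal E\ge\frac u3+\frac{32u}{25}+\frac{18}5-\Big(\frac45-\frac1{2u}\Big)Q .$$
Expand with $\mu_u=32u/25$, and round the coefficients down:
$$u\Big(\mathcal E-\frac{17}4\Big)\ge-0.51u^3+2.349u^2-3.349u+1.523\ge\Big(u-\frac98\Big)^2(1.2015-0.51u)+0.002 .$$
The last expression is positive for $0<u<35/16$. This covers all cases. □

*Proof of Theorem 5.* By Lemma 11, the identity for $\psi$, and the nonnegativity of $\psi$ and $\Gamma_t$,
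$$4\Phi(\eta)\ge2\sum_{t=2}^{n-2}V_t+2\sum_{t=2}^{n-1}\Gamma_t\ge2\sum_{t=3}^{n-2}\mathcal E_t .$$
Lemma 12 now gives $\Phi(\eta)\ge\frac{17}8(n-4)$. The variance bound follows from the first inequality of Theorem 2, with $n=T-1$. □

### A.6 Proof of Proposition 6

*Proof.* Any $m+1$ consecutive windows share a period, so their variables $Z_t$ never have opposite signs. For such an interval $I$,
$$\Phi(\eta_I)\ge\mathbb E\Big(\sum_{t\in I}Z_t\Big)^2=\mathbb E\Big(\sum_{t\in I}S_t\Big)^2\ge(m+1)^2 .$$
Lemma 8 gives $\Phi(\eta)\ge\lfloor n/(m+1)\rfloor(m+1)^2$, and hence $c_m\ge m+1$.

Theorem 4 gives $c_m\le17m/7$, and Theorem 5 gives $c_1\ge17/8$. The two ratios follow by dividing the constant $17/7$ of Theorem 4 by $17/8$ and by $4$. □
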